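# Knowledge-Guided Streaming PCA: Spectral Guarantees at Every Rank in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming principal component analysis seeks the top $k$ directions of a data matrix whose rows, in $\mathbb R^d$, are seen once and in arbitrary order. With memory close to $dk$, the standard guarantees depend on the sum of all remaining eigenvalues, and can exceed the optimal spectral error by a polynomial factor. Price and Xun (2024) removed this loss for a single component separated by a large gap. We remove it for every $k$ and with no gap assumption. Our algorithm makes one pass, stores $\tilde O(dk)$ bits, and returns a rank-$k$ projection whose spectral error is within a polylogarithmic factor of optimal, up to an inverse-polynomial additive term. In particular, it recovers the top $k$-dimensional eigenspace once the ratio of the $k$-th eigenvalue to the next is polylogarithmic. It also works online and against adaptively chosen rows. The method can be interpreted through the duality behind knowledge-guided Wasserstein distributionally robust optimization, which turns a constraint on perturbations into a distance to a span. The dual condition can be checked on a stream, and a pipelined power iteration finds its violations.

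## 1 Introduction

Principal component analysis (PCA) is often applied to data that are too large to store or to read twice. The rows $x_1,\dots,x_N\in\mathbb R^d$ of a matrix $X$ then arrive one at a time, and the learner must find a good $k$-dimensional subspace with memory close to the $dk$ numbers needed to write it down. The best rank-$k$ projection $P$ has spectral error $\|X-XP\|=\sigma_{k+1}$, the $(k+1)$-th singular value.

For arbitrary row orders, however, the standard one-pass guarantees involve the whole tail $\sum_{i>k}\sigma_i^2$. On noisy high-dimensional data this tail can be about $d\sigma_{k+1}^2$, and the guarantees then say nothing even about components far above the noise. Price and Xun (2024) showed that one dominant component can nevertheless be found. To our knowledge, the general question has remained open:

> Can one pass and $\tilde O(dk)$ memory give spectral error $\tilde O(\sigma_{k+1})$ for every $k$ and every stream?

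We answer it affirmatively, using an orthogonality constraint like one from transfer learning. Wang, Wang, Liu and Si (2025) study an adversary who may move data only in directions orthogonal to some prior predictors. They show by Toland's duality that its power is measured by a distance to the span of those predictors. The error of PCA is such an adversary's value, with the directions found so far serving as priors. A worst direction is hard to certify on a stream, because the rows are gone by the time it is known. Its dual counterpart is a weighted sum of rows that lies far from the span, and this can be accumulated and checked in $O(d)$ memory.

### 1.1 Related Works

#### 1.1.1 Streaming PCA

Oja's rule (Oja, 1982) is well understood for independent samples (Allen-Zhu and Li, 2017), and it has been studied under drift (Bienstock et al., 2022; Luo et al., 2026). For worst-case matrices, power and Krylov methods reach near-optimal spectral error in logarithmically many passes (Halko et al., 2011; Musco and Musco, 2015). In one pass, Frequent Directions with $\ell$ stored rows has squared error at most $\sigma_{k+1}^2+\sum_{i>k}\sigma_i^2/(\ell-k)$ (Ghashami et al., 2016).

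The closest work is that of Price and Xun (2024). Their variant of Oja's rule finds the top eigenvector in $\tilde O(d)$ space when $\sigma_1^2/\sigma_2^2\gtrsim\log N\log d$. They also show that mergeable summaries of that size need a ratio of $\tilde\Omega(\sqrt d)$. Kacham and Woodruff (2024) reduce the requirement to $\log^2d$ and treat random orders. Both papers concern $k=1$ and assume a gap.

#### 1.1.2 Online Low-Rank Approximation

In online PCA, each row must be projected onto a growing subspace before the next row arrives. Boutsidis et al. (2015) and Bhaskara et al. (2019) bound the Frobenius error. Karnin and Liberty (2015) bound the spectral error by adding top eigenvectors of the residual covariance. They need either the $d\times d$ covariance or a sketch whose error enters the bound.

**Table 1.** Guarantees for arbitrary row orders. *Spectral tail* means error $\tilde O(\sigma_{k+1})$. Online outputs use more than $k$ dimensions.

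| Methods | One pass | Any rank | No gap | Spectral tail | Memory $\tilde O(dk)$ | Online |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Musco and Musco | | ✓ | ✓ | ✓ | ✓ | |
| Frequent Directions | ✓ | ✓ | ✓ | | ✓ | |
| Karnin and Liberty (exact covariance) | ✓ | ✓ | ✓ | ✓ | | ✓ |
| Price and Xun; Kacham and Woodruff | ✓ | | | ✓ | ✓ | |

### 1.2 Our Contribution

**Framework:** We build a subspace from dual witnesses that can be checked on a stream. **Theory:** We obtain gap-free spectral guarantees at every rank, both online (Theorem 1) and with rank exactly $k$ (Theorem 2). They persist in finite precision (Theorem 3). **Technicalities:** We run the power method on the lower triangular half of a Gram matrix, all of whose iterations fit into one pass. We show that fast growth of the iterates forces a witness, even while the subspace is changing.

Several ingredients are known. Proposition 1 is the matrix form of the duality step of Wang et al. (2025), and Proposition 2 is a classical Landau–Kolmogorov inequality. Lemma A1 is a volume argument familiar from greedy reduced bases (DeVore et al., 2013). Lemma A2 builds on the dyadic proof of the logarithmic bound for triangular truncation (cf. Kwapień and Pełczyński, 1970). Keeping one independent copy for each change of output follows the sketch switching of Ben-Eliezer et al. (2020).

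**Example 1.** Let the rows have norm at most one and let $N\le\mathrm{poly}(d)$. With probability $1-d^{-10}$, our algorithm returns a rank-$k$ projection with
$$\|X-X\hat P\|^2\le O\big(\log^2d+\log d\,\log^2k\big)\,\sigma_{k+1}^2+d^{-10}.$$
It stores $O(dk\log^3d)$ numbers. If $\sigma_{k+1}=\dots=\sigma_d$, the Frequent Directions bound at the same memory is $\tilde\Theta(d/k)\,\sigma_{k+1}^2$.

### 1.3 Notations & Organizations

We write $\|\cdot\|$ for the Euclidean and operator norms. The matrix $X_t$ has rows $x_1,\dots,x_t$, and $X=X_N$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. For a subspace $\Theta$, the projector onto its orthogonal complement is $P_\Theta^\perp$, and $\operatorname{dist}(y,\Theta)=\|P_\Theta^\perp y\|$. The restriction of a vector $c$ to an index set $K$ is $c_K$. For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, put $\Lambda=\log(2Nd/(\varepsilon\delta))$. The notation $\tilde O$ hides powers of $\Lambda$.

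Section 2 gives the model and two tools. Section 3 presents the algorithm and its guarantees. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Streaming Model

The learner knows $N,\varepsilon,\delta$ and a rank $1\le k<d$. We normalize so that $\|x_t\|\le1$, and assume nothing else about the rows. Each row may depend on the learner's earlier outputs, but the adversary does not see the learner's internal state. Until Section 3.4 we use exact arithmetic and count stored numbers.

### 2.2 Knowledge-Guided Duality

Let $\Theta$ be the span of priors $\theta_1,\dots,\theta_M$. The strong-transferring cost of Wang et al. (2025) assigns to a perturbation $\Delta$ the value
$$c_\Theta(\Delta)=\|\Delta\|^2+\infty\cdot\sum_{m}|\theta_m^\top\Delta|.$$

**Proposition 1 (Duality).** *For every $\gamma>0$,*
$$\sup_{\Delta\in\mathbb R^d}\big\{\|X\Delta\|^2-\gamma c_\Theta(\Delta)\big\}=\sup_{c\in\mathbb R^N}\big\{\gamma^{-1}\operatorname{dist}(X^\top c,\Theta)^2-\|c\|^2\big\}.$$
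*Hence $\|XP_\Theta^\perp\|^2>\gamma$ if and only if some $c$ satisfies*
$$\operatorname{dist}(X^\top c,\Theta)^2>\gamma\|c\|^2. \tag{1}$$

We call such a $c$ a *witness*. The identity is elementary, and its use lies in what each side requires us to store. If $c_t$ is chosen when $x_t$ arrives, then (1) depends only on $\Theta$ and the running sums
$$(y,w)=\Big(\sum_tc_tx_t,\ \sum_tc_t^2\Big).$$
We call this pair a *monitor*.

### 2.3 Power Iteration in One Pass

For a matrix $R$ with rows $r_t$, let $T$ be the lower triangular half of $RR^\top$:
$$T_{ts}=r_t^\top r_s\ \ (s<t),\qquad T_{tt}=\tfrac12\|r_t\|^2,\qquad T_{ts}=0\ \ (s>t).$$
For $g\in\mathbb R^d$, all the vectors $b^j=T^jRg$ with $0\le j\le q$ can be produced together in one pass. Start with $z^1=\dots=z^q=0$. When $r_t$ arrives, set $b_t^0=r_t^\top g$, and for $j=1,\dots,q$ set
$$b_t^j=r_t^\top z^j+\tfrac12\|r_t\|^2b_t^{j-1},\qquad\text{then}\quad z^j\leftarrow z^j+b_t^{j-1}r_t. \tag{2}$$

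The eigenvalues of $T$ are its diagonal entries, which may all be tiny. Its first few powers still detect $\|R\|$, because $T+T^\top=RR^\top\succeq0$.

**Proposition 2 (Landau–Kolmogorov; cf. Kallman and Rota, 1970; Certain and Kurtz, 1977).** *If $T+T^\top\succeq0$, then for every unit vector $v$ and integer $q\ge2$,*
$$v^\top Tv\le4eq\,\|T^qv\|^{1/q}.$$

## 3 Knowledge-Guided Streaming PCA

### 3.1 Probes and Monitors

We apply (2) to the residuals $r_t=P_\Theta^\perp x_t$, so the vectors $z^j$ move only in directions that the priors cannot see. Pieces of the sequences $b^j$ serve as candidate witnesses, and each witness supplies a new prior. Set
$$B=\lceil\log_2(4N/\varepsilon^2)\rceil,\quad J=kB,\quad H=\lceil\log_2J\rceil,\quad G=\lceil4JB/\delta\rceil,\quad q=\lceil\ln(2Gd)\rceil.$$
Let $L$ be the least positive integer for which
$$2^L>60\,dq\Gamma,\qquad\text{where }\Gamma=2+2L+H(H+1). \tag{3}$$
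Then $q=O(\log(dB/\delta))$, and both $L$ and $H$ are $O(q)$.

**Algorithm.** Start with $\Theta=\{0\}$ and $\gamma=\varepsilon^2$, and proceed in epochs. At the start of an epoch, set $M=E=0$ and draw $J+1$ independent *probes* $g$ uniformly from $\{1,\dots,G\}^d$. Each probe has its own vectors $z^1,\dots,z^q$. It also has one monitor for each depth $0\le j\le q$ and each level $0\le\ell<L+H$. All of these start at zero. Process a row $x_t$ as follows.

1. **Test.** Go through the pair $(x_t,1)$ and then all monitors, in a fixed order. Whenever a pair $(y,w)$ has $\operatorname{dist}(y,\Theta)^2>\gamma w$, add the prior $y/\sqrt w$ to $\Theta$ and increase $M$ by one. As soon as $M=J$, end the epoch, double $\gamma$, and start a new epoch on the same row with the current $\Theta$.
2. **Project.** Put $\Theta_t=\Theta$, $\gamma_t=\gamma$ and $r_t=P_{\Theta_t}^\perp x_t$. Output $\Theta_t$, $\gamma_t$ and the projection $x_t-r_t$. Give the row the *stamp* $\pi_t=2^LM+\lfloor E\rfloor$, and then add $\|r_t\|^2/\gamma$ to $E$.
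3. **Transport.** Apply (2) for every probe.
4. **Record.** Reset to zero every monitor whose level $\ell$ has $\lfloor\pi_t/2^\ell\rfloor$ different from its value at the previous row of the epoch. Then add $(b_t^jx_t,(b_t^j)^2)$ to each depth-$j$ monitor, using its own probe's $b^j_t$. If $E\ge2^L$, abort.

The stamp measures time by residual energy and by the number of priors. This keeps $\log N$ out of the approximation factor.

### 3.2 Online Approximation

Let $R_t$ have rows $r_1,\dots,r_t$, and define
$$\alpha=480\,q\Gamma=O\big(q^2+q\log^2(kB)\big).$$

**Theorem 1 (Online Spectral Approximation).** *The algorithm stores $O(dk\Lambda^3)$ numbers, uses $O(dk\Lambda^3)$ amortized operations per row, and keeps $\dim\Theta_t\le kB^2$. With probability at least $1-\delta$ it does not abort, and for all $t\le N$,*
$$\|R_t\|^2\le120\,q\Gamma\gamma_t\le\alpha\max\{\sigma_{k+1}(X_t)^2,\ \varepsilon^2\}.$$

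When $N$, $1/\varepsilon$ and $1/\delta$ are polynomial in $d$, we have $\alpha=O(\log^2d+\log d\log^2k)$.

**Remark 1.** The proof has three steps. Once $\gamma\ge2\sigma_{k+1}^2$, only a few witnesses can be added. The tests ensure that each multiplication by $T$ enlarges a probe sequence by a factor of at most $\Gamma\gamma$. Finally, some probe never supplies a prior and so does not influence the residuals. For that probe, Proposition 2 turns slow growth into a bound on $\|R_t\|$.

### 3.3 Low-Rank Approximation and Eigenspaces

Let $\tilde X=X-R_N$ be the matrix of projected rows. We store $\tilde X^\top\tilde X$ in an orthonormal basis of $\Theta$ that is extended as $\Theta$ grows. This takes $(\dim\Theta_N)^2\le dkB^2$ numbers. Let $\hat P_j$ project onto the top $j$ right singular vectors of $\tilde X$, and let $\rho=\sqrt{120q\Gamma\gamma_N}$, which the learner knows.

**Theorem 2 (Rank-$k$ Approximation).** *On the event of Theorem 1, $\rho\le\sqrt\alpha\max\{\sigma_{k+1},\varepsilon\}$. Moreover, $|\sigma_i(\tilde X)-\sigma_i|\le\rho$ for every $i$, and for every $j\le k$,*
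$$\|X-X\hat P_j\|\le\sigma_{j+1}+2\rho.$$

Taking $j=k$ answers the question of Section 1.

**Corollary 1 (Top Eigenspace).** *On the same event, if $\sigma_k>0$, every unit vector $v$ in the span of the top $k$ right singular vectors of $X$ satisfies*
$$\|v-\hat P_kv\|^2\le9\alpha\,\frac{\max\{\sigma_{k+1}^2,\varepsilon^2\}}{\sigma_k^2}.$$

**Remark 2.** Corollary 1 controls the largest principal angle, and the gap it needs has no polynomial dependence on $k$ or on $\sigma_1/\sigma_k$. With polynomially bounded parameters, the required ratio is of order $\log^2d$ for all $k\le\exp(\sqrt{\log d})$, which matches the requirement of Kacham and Woodruff (2024) for $k=1$. It is $O(\log^3d)$ for every $k$. For $k=1$ above this threshold, the error $O(\sigma_2^2\log d/\sigma_1^2)$ of Price and Xun (2024) is smaller than ours by a logarithmic factor.

**Corollary 2 (Regularized Covariance).** *On the same event, for $\eta\in(0,1)$ and $\lambda\ge\rho^2/\eta^2$,*
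$$(1-\eta)^2(X^\top X+\lambda I)\preceq\tilde X^\top\tilde X+\lambda I\preceq(1+\eta)^2(X^\top X+\lambda I).$$

The memory needed for this ridge approximation is therefore governed by the number of eigenvalues above $\eta^2\lambda/\alpha$. The total mass of the smaller eigenvalues plays no role.

### 3.4 Finite Precision

**Theorem 3 (Bit Complexity).** *Suppose that $\varepsilon$ and the entries of the rows are binary fractions with $O(\Lambda)$ bits. Then the approximation guarantees above hold, with larger absolute constants, for an implementation that stores $O(dk\Lambda^5)$ bits during the pass.*

## 4 Conclusion

One pass and near-linear memory suffice for spectral low-rank approximation within a polylogarithmic factor, at every rank and without a gap. This is possible because witnesses can be checked as the rows go by. We have not shown that the factor $\alpha$ is optimal. In particular, we do not know whether a constant factor is achievable with the same memory.

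## References

- Allen-Zhu, Z. and Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*.
- Ben-Eliezer, O., Jayaram, R., Woodruff, D. and Yogev, E. (2020). A framework for adversarially robust streaming algorithms. *PODS*.
- Bhaskara, A., Lattanzi, S., Vassilvitskii, S. and Zadimoghaddam, M. (2019). Residual based sampling for online low rank approximation. *FOCS*.
- Bienstock, D., Jeong, M., Shukla, A. and Yun, S.-Y. (2022). Robust streaming PCA. arXiv:1902.03223.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Boutsidis, C., Garber, D., Karnin, Z. and Liberty, E. (2015). Online principal components analysis. *SODA*.
- Certain, M. and Kurtz, T. (1977). Landau–Kolmogorov inequalities for semigroups and groups. *Proc. AMS*.
- DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*.
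- Ghashami, M., Liberty, E., Phillips, J. and Woodruff, D. (2016). Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Computing*.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.
- Kacham, P. and Woodruff, D. (2024). Approximating the top eigenvector in random order streams. *NeurIPS*.
- Kallman, R. and Rota, G.-C. (1970). On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. In *Inequalities II*.
- Karnin, Z. and Liberty, E. (2015). Online PCA with spectral bounds. *COLT*.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*.
- Luo, X. et al. (2026). Ori: drift-aware streaming k-PCA for very low-rank LLM training. arXiv:2610.22794.
- Musco, C. and Musco, C. (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*.
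- Oja, E. (1982). Simplified neuron model as a principal component analyzer. *J. Mathematical Biology*.
- Price, E. and Xun, Z. (2024). Spectral guarantees for adversarial streaming PCA. *FOCS*.
- Toland, J. (1978). Duality in nonconvex optimization. *J. Mathematical Analysis and Applications*.
- Wang, Z., Wang, Z., Liu, M. and Si, N. (2025). Knowledge-guided Wasserstein distributionally robust optimization. arXiv:2502.08146.

## A Proof of Results in Online Approximation

**Lemma A1 (Few Witnesses).** *Suppose that an epoch with threshold $\gamma$ has added $M$ priors using rows of $X_t$. If $\gamma\ge2\sigma_{k+1}(X_t)^2$, then*
$$M\le k\max\{1,\ \log_2(2\sigma_1(X_t)^2/\gamma)\}.$$

*Proof.* Assume $M>k$, and write $s_i=\sigma_i(X_t)$. The priors are $X_t^\top c_1,\dots,X_t^\top c_M$ for unit vectors $c_m$. Each has squared distance more than $\gamma$ from the span of the earlier ones. With $C=[c_1,\dots,c_M]$, Gram–Schmidt gives
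$$\gamma^M<\det(C^\top X_tX_t^\top C).$$
Write $C=QS$, where $Q$ has orthonormal columns and $S$ is square. The columns of $S$ are unit vectors, so $|\det S|\le1$ by Hadamard's inequality. Cauchy interlacing gives $\det(Q^\top X_tX_t^\top Q)\le\prod_{i\le M}s_i^2$. Hence
$$\gamma^M<s_1^{2k}(\gamma/2)^{M-k},$$
which rearranges to $2^M<(2s_1^2/\gamma)^k$. ∎

For the next two lemmas, fix an epoch. Let $R$ contain the residuals of the rows that reach Step 2 in this epoch, and let $T$ be the lower triangular half of $RR^\top$.

**Lemma A2 (Slow Growth).** *Every probe $g$ satisfies $\|T^qRg\|\le(\Gamma\gamma)^q\|Rg\|$.*

*Proof.* The tests are homogeneous in the coefficients, so we may rescale the rows and assume $\gamma=1$. Step 1 ensures $\|r_t\|\le1$.

A *block* of level $\ell$ is a nonempty set consisting of all rows with a given value of $\lfloor\pi_t/2^\ell\rfloor$. The stamps are nondecreasing and smaller than $2^{L+H}$. So blocks are intervals, and level $L+H$ has a single block. A block of level $\ell+1$ is either a block of level $\ell$ or the union of two, which we call *siblings*. Since $E<2^L$ whenever a stamp is assigned, $\Theta_t$ is constant on each block of level at most $L$.

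Let $c$ be any of the probe's sequences $b^0,\dots,b^q$. For a block $K$ of level less than $L+H$, put
$$v_K(c)=\sum_{s\in K}c_sr_s,\qquad Q_K=P^\perp_{\Theta_{\max K}}.$$

*The part outside the current span.* Let $t=\max K$. For $s\le t$ we have $x_s-r_s\in\Theta_t$, so
$$Q_Kv_K(c)=Q_K\sum_{s\in K\setminus\{t\}}c_sx_s+c_tr_t.$$
If $K\ne\{t\}$, the sum on the right was held by a monitor during Step 1 for row $t$. Either it passed the test or it was added to $\Theta$. In both cases its distance from $\Theta_t$ is at most $\|c_{K\setminus\{t\}}\|$. Therefore
$$\|Q_Kv_K(c)\|\le\|c_{K\setminus\{t\}}\|+|c_t|\le\sqrt2\,\|c_K\|. \tag{A1}$$

*The part inside the current span.* Let $D_K=(I-Q_K)v_K(c)$. This vector lies in $\Theta_{\max K}$ and is orthogonal to $\Theta_{\min K}$. It therefore vanishes at levels up to $L$. We claim that at level $L+h$,
$$\|D_K\|\le\sqrt2\,h\,\|c_K\|.$$
We use induction on $h$. There is nothing to prove if $K$ is also a block of the level below. Otherwise $K$ is the union of siblings $K_1<K_2$, so that $Q_K=Q_{K_2}$ and
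$$D_K=D_{K_1}+D_{K_2}+(I-Q_K)Q_{K_1}v_{K_1}(c).$$
The first two terms are orthogonal, because $D_{K_1}\in\Theta_{\max K_1}\subseteq\Theta_{\min K_2}$. By induction their sum has norm at most $\sqrt2(h-1)\|c_K\|$. By (A1), the third term has norm at most $\sqrt2\|c_K\|$. This proves the claim. Combining it with (A1), a block of level $\ell$ satisfies
$$\|v_K(c)\|\le\sqrt2\,\big(1+(\ell-L)_+\big)\|c_K\|. \tag{A2}$$

*Summing over levels.* Let $b=b^j$ and $c=b^{j+1}=Tb$, where $j<q$. We bound $\|c\|^2=c^\top Tb$ by grouping the entries of $T$.

In a level-zero block, the rows other than the last have total squared norm less than $1$. Thus $\sum_{s\in K}\|r_s\|^2\le2$, and the corresponding diagonal block of $T$ has Frobenius norm at most $2$. These blocks together contribute at most $2\|b\|\|c\|$.

Every remaining pair $s<t$ belongs to exactly one pair of siblings, with $s\in K_1$ and $t\in K_2$. Since $v_{K_2}(c)\perp\Theta_{\max K_1}$, siblings of level $\ell$ contribute
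$$v_{K_2}(c)^\top v_{K_1}(b)=v_{K_2}(c)^\top Q_{K_1}v_{K_1}(b)\le2\big(1+(\ell-L)_+\big)\|c_{K_2}\|\|b_{K_1}\|,$$
by (A1) and (A2). Applying Cauchy–Schwarz within each level gives
$$\|c\|^2\le\Big(2+2\sum_{\ell=0}^{L+H-1}\big(1+(\ell-L)_+\big)\Big)\|b\|\|c\|=\Gamma\|b\|\|c\|.$$
Hence $\|b^{j+1}\|\le\Gamma\|b^j\|$ for every $j<q$, and the lemma follows. ∎

**Lemma A3 (One Epoch).** *Conditionally on the history before an epoch, with probability at least $1-(J+1)/G$ the epoch does not abort and $\|R\|^2\le60q\Gamma\gamma$.*

*Proof.* First, for any fixed matrix $A$ with $d$ columns and a random probe $g$,
$$\Pr\Big(\|Ag\|<\frac{\|A\|}{2\sqrt d}\Big)\le\frac1G. \tag{A3}$$
Indeed, some column $a$ has $\|a\|\ge\|A\|/\sqrt d$. Fix all coordinates of $g$ except the one multiplying $a$. Distinct values of that coordinate give vectors $Ag$ at distance at least $\|a\|$, so at most one of them has norm below $\|a\|/2$.

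We cannot apply (A3) directly to $T^qR$, which depends on the probes. Fix the adversary's randomness. For each probe $g_i$, consider the run of the epoch in which the monitors of that probe are never tested. Its matrices $R_{(i)}$ and $T_{(i)}$ are independent of $g_i$. By (A3) and a union bound, with probability at least $1-(J+1)/G$,
$$\|T_{(i)}^qR_{(i)}\|\le2\sqrt d\,\|T_{(i)}^qR_{(i)}g_i\|\quad\text{for all }i. \tag{A4}$$

The actual epoch adds at most $J$ priors, so some probe $i$ supplies none. By induction over the tests, the actual run and the $i$-th modified run have the same outputs, receive the same rows, and stop at the same point. Thus $R=R_{(i)}$ and $T=T_{(i)}$. On the event (A4), Lemma A2 and $\|g_i\|\le G\sqrt d$ give
$$\|T^qR\|\le2Gd\,(\Gamma\gamma)^q\|R\|\le(e\Gamma\gamma)^q\|R\|.$$

Assume $R\ne0$. Let $u$ be a top right singular vector of $R$, and let $v=Ru/\|R\|$. Then $\|T^qv\|\le(e\Gamma\gamma)^q$. Since $T+T^\top=RR^\top$, Proposition 2 yields
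$$\|R\|^2=2v^\top Tv\le8e^2q\Gamma\gamma\le60q\Gamma\gamma.$$
This argument holds however the epoch ends. It gives $E=\|R\|_F^2/\gamma\le60dq\Gamma<2^L$ by (3), so the epoch did not abort. ∎

**Proof of Theorem 1.** We have $\sigma_1(X_t)^2\le N$ and $\gamma\ge\varepsilon^2$. By Lemma A1, an epoch with $\gamma\ge2\sigma_{k+1}(X_t)^2$ has added at most $k(B-1)<J$ priors by time $t$, so it has not ended. Consequently
$$\gamma_t\le\max\{\varepsilon^2,\ 4\sigma_{k+1}(X_t)^2\}.$$
Since $2^{B-1}\varepsilon^2\ge2N$, there are at most $B$ epochs, and $\dim\Theta_t\le JB=kB^2$.

The conclusion of Lemma A3 holds in all epochs with probability at least $1-B(J+1)/G\ge1-\delta$. The squared operator norm is subadditive under stacking rows, and it does not increase when rows are deleted. The thresholds used up to time $t$ sum to at most $2\gamma_t$. Hence $\|R_t\|^2\le120q\Gamma\gamma_t$.

The algorithm stores an orthonormal basis of $\Theta$ and $O(Jq(L+H))$ further vectors, which is $O(dk\Lambda^3)$ numbers. For the running time, let each monitor hold $P_\Theta^\perp y$ in place of $y$. It is updated by adding $b_t^jr_t$, and by projecting off the new basis vector whenever a prior is added. Each update and each test costs $O(d)$. So a row or a new prior costs $O(dk\Lambda^3)$ operations in all. The priors are linearly independent and lie in the row span, so there are at most $t$ of them by time $t$. ∎

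## B Proof of Results in Low-Rank Approximation

**Proof of Theorem 2.** Theorem 1 gives $\|X-\tilde X\|\le\rho$ and the stated bound on $\rho$. Weyl's inequality gives $|\sigma_i(\tilde X)-\sigma_i|\le\rho$. Therefore
$$\|X(I-\hat P_j)\|\le\|\tilde X(I-\hat P_j)\|+\rho=\sigma_{j+1}(\tilde X)+\rho\le\sigma_{j+1}+2\rho.\qquad∎$$

**Proof of Corollary 1.** We can write $v=X^\top a$ with $\|a\|\le1/\sigma_k$. Then
$$\|(I-\hat P_k)v\|\le\frac{\|X(I-\hat P_k)\|}{\sigma_k}\le\frac{\sigma_{k+1}+2\rho}{\sigma_k}\le\frac{3\sqrt\alpha\max\{\sigma_{k+1},\varepsilon\}}{\sigma_k}.\qquad∎$$

**Proof of Corollary 2.** For any $v$, the vectors $(Xv,\sqrt\lambda v)$ and $(\tilde Xv,\sqrt\lambda v)$ differ by at most $\rho\|v\|\le\eta\sqrt\lambda\|v\|$. This is at most $\eta$ times the norm of the first vector. Apply the triangle inequality and square. ∎

## C Proof of Results in Finite Precision

**Proof of Theorem 3.** Let $\zeta=(\varepsilon/(2Nd))^{C_0}$ for a large absolute constant $C_0$. Call a quantity *negligible* if it is at most $\zeta$ times a polynomial in $N,d,1/\varepsilon$ that does not depend on $C_0$. All rounding is to accuracy $\zeta$. The argument for Lemma A1 below shows that $\varepsilon^2\le\gamma\le8N$ throughout.

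*Implementation.* Let $\Theta$ be the exact column span of a stored matrix $U$ with $O(\Lambda)$-bit entries and $\|U^\top U-I\|\le1/2$. The matrix $I-UU^\top$ is the identity on $\Theta^\perp$ and has norm at most $1/2$ on $\Theta$. Applying it $O(\Lambda)$ times computes $P_\Theta^\perp y$ to within $\zeta\|y\|$.

Monitors hold $(y,w)$ exactly, without projection. Since $\|y\|\le\sqrt{Nw}$, each test with $w>0$ evaluates $\operatorname{dist}(y,\Theta)/\sqrt{\gamma w}$ with negligible error. To add a prior, normalize and round its computed residual, and append it to $U$. The new column has squared norm negligibly far from one, and negligible inner products with the old columns. These errors do not compound, because each residual is computed relative to the exact span. So the condition on $U$ persists.

Stamps and probes use the computed, rounded residuals $\hat r_t$, and (2) is evaluated exactly. The entries of probes and monitors are polynomials of degree $O(q)$ in $O(\Lambda)$-bit numbers, with $N^{O(q)}d^{O(q)}$ terms. Each therefore needs $O(q\Lambda)$ bits, for a total of $O(dk\Lambda^5)$.

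*Lemma A1.* Modulo the old span, each new column is a multiple of a vector $X_t^\top c+e$, where $\|c\|=1$ and $\|e\|$ is negligible. This vector has squared distance more than $0.99\gamma$ from the old span. Let $X'$ be $X_t$ stacked on $(\varepsilon/10)I$. The vector equals $X'^\top c'$ with $\|c'\|^2\le1.01$, and $\sigma_i(X')^2=\sigma_i(X_t)^2+\varepsilon^2/100$. So the proof of Lemma A1 applies to $X'$ with threshold $0.98\gamma$. It gives $M<J$ whenever $\gamma\ge4\sigma_{k+1}(X_t)^2$. Hence $\gamma_t\le\max\{\varepsilon^2,8\sigma_{k+1}(X_t)^2\}$, and there are at most $B+1$ epochs.

*Lemma A2.* Define $R,T$ from the exact projections and $\hat R,\hat T$ from the rounded residuals. Their differences are negligible. Inequalities (A1) and (A2) hold with $2$ in place of $\sqrt2$, and level-zero blocks have energy at most $4\gamma$. The same summation gives $c^\top Tb\le2\Gamma\gamma\|b\|\|c\|$ for consecutive probe sequences $b$ and $c=\hat Tb$. Thus $\|c\|\le3\Gamma\gamma\|b\|$.

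*Lemma A3.* Its proof applies to $\hat R,\hat T$ once $\Gamma$ is replaced by $3\Gamma$, including in the choice of $L$. The failure probability is at most $(B+1)(J+1)/G\le\delta$.

Finally, store the Gram matrix of the rounded coordinates of the projected rows in the basis $U$. This changes $\tilde X$ negligibly, and Appendix B uses only a bound on $\|X-\tilde X\|$. ∎

## D Useful Results on Duality and Matrix Powers

**Proof of Proposition 1.** We exchange two suprema, as in Toland (1978) and Wang et al. (2025). Write
$$\|X\Delta\|^2=\sup_c\{2c^\top X\Delta-\|c\|^2\}.$$
For $y=X^\top c$, the supremum over $\Delta$ is then
$$\sup_{\Delta\perp\Theta}\{2y^\top\Delta-\gamma\|\Delta\|^2\}=\gamma^{-1}\operatorname{dist}(y,\Theta)^2.$$
This proves the identity. Its left side is positive exactly when $\|XP_\Theta^\perp\|^2>\gamma$, and its right side is positive exactly when (1) has a solution. ∎

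**Proof of Proposition 2.** We use Markov's inequality (see Borwein and Erdélyi, 1995): a real polynomial $p$ of degree at most $n$ satisfies
$$|p'(0)|\le\frac{2n^2}{s_0}\max_{[0,s_0]}|p|.$$

Since $T+T^\top\succeq0$, the norm $\|e^{-sT}u\|$ is nonincreasing in $s$ for every $u$. Let $a=\|T^qv\|$ and $f(s)=v^\top e^{-sT}v$. Then $|f|\le1$ and $|f^{(q)}|\le a$ on $[0,\infty)$.

Let $p$ be the Taylor polynomial of $f$ at zero of degree $q-1$, so that $p'(0)=-v^\top Tv$. If $as_0^q\le q!$, Taylor's theorem gives $|p|\le2$ on $[0,s_0]$, and hence $v^\top Tv\le4q^2/s_0$. For $a>0$, take $s_0=q/(ea^{1/q})$, which is allowed because $q!\ge(q/e)^q$. For $a=0$, let $s_0\to\infty$. ∎
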